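# Optimal Degree-Based Seeding of SI Epidemics Is Two-Tailed on Configuration Networks With Minimum Degree at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which degree classes can form an optimal seed set for a Susceptible-Infected (SI) information epidemic with a deadline. We work in the exact large-network limit on a configuration model with bounded degrees, with seeds chosen by degree alone. If all degrees are at least three, every optimal seed set consists of the nodes of highest degree together with the nodes of lowest degree, one of the two groups possibly being empty. This holds for every such degree distribution, budget, spreading rate and deadline, and reduces seed selection to the choice of one number. As the deadline grows, seeds move only from the top group to the bottom group. The threshold three is sharp. For arbitrary positive degrees, an optimal seed set is a top group plus one band of consecutive degrees. The two-tailed form persists under jointly optimized advertising that is either common to all classes (for instance with constant rates) or class-specific and sufficiently costly. It can fail for class-specific advertising otherwise. We also show that the optimal controls of two equally, and not fully, seeded classes cross at most once, with the lower degree favored at the end.

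## I. Introduction

A campaigner who knows the degrees of the individuals in a network, but not its edges, faces two opposing incentives. Individuals of high degree pass a message on quickly. Individuals of low degree are the least likely to hear it before the deadline. A natural compromise is to recruit individuals of medium degree.

Kandhway and Kuri [1] formulated the joint choice of seeds and time-varying recruitment over degree classes as an optimal control problem for the SI epidemic. Their computations favor high, low or medium degrees, depending on the network and the parameters. This raises a question that individual computations cannot settle: *which sets of degrees can be optimal at all, and can the compromise ever be right?*

For seed selection on large configuration networks, the answer depends on the minimum degree. If it is at least three, a seed of intermediate degree is always worth less than a seed of one of the two extreme degrees. The optimum may divide the budget between the extremes, but it works inward from them. If nodes of degree one or two are present, an intermediate degree can be the best choice.

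### A. Related Work and Contribution

Seed selection on a known graph is NP-hard and admits greedy approximation [2], also under a deadline [3]. Lokhov and Saad [4] optimize interventions on a known graph by message passing. Fibich and Golan [5] derive exact optimality systems for promotion in the Bass model on networks.

The works closest to this one are [1], [6] and [7]. The structural theorems of [1] and [7] concern monotonicity and convexity of a single control in time. The comparisons *between* classes in these works are numerical and use mean field equations. In particular, [7] observes that central nodes are favored when resources are scarce and non-central nodes when they are abundant.

Sadler [8] ranks categories of nodes by a seed multiplier, and our marginal value $v_k$ is an analogue for a deadline and a positive density of seeds. Karmakar [9] computes related quantities for competing cascades on block models. Both study eventual reach. That poorly connected individuals can be the best targets is known in other diffusion models [10], [11]. Brede, Restocchi and Stein [12] find a dependence on the horizon in the voter model, in the direction opposite to the one proved here. We know of no earlier theorem that determines the possible shapes of optimal SI seed sets under a deadline for general degree distributions.

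Two of our tools are classical. One is the edge-based description of epidemics on configuration networks [13]–[15], for which limit theorems are given in [16], [17]. The other is Laguerre's rule of signs, an instance of variation diminishing [18].

The **main contributions** are the following.

1. We determine the shape of optimal seed sets in the large-network limit, for minimum degree at least three and for arbitrary positive degrees (Theorems IV.1 and IV.2). Examples show that both descriptions are sharp.
2. We prove a single-crossing law for the optimal controls of equally seeded classes (Theorem IV.3). We also show that class-specific controls can make any set of classes the optimal seed set, so some restriction on them is necessary (Proposition IV.3).
3. For minimum degree at least three and no control, we prove that optimal seeds move monotonically toward low degrees as the deadline grows (Theorem V.1).
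4. We obtain corresponding results on seeds and controls for the mean field equations of [1]. They show that the preference for medium degrees reported there, for uniformly seeded Erdős–Rényi networks, is not a property of the optimum of those equations (Sec. VI).

## II. System Model and Problem Formulation

Let $\mathbb K$ be a finite set of positive integers with extremes $K_{min}$ and $K_{max}$. A fraction $p_k>0$ of the nodes has degree $k\in\mathbb K$. Put $\bar k=\sum_k kp_k$ and $r_k=kp_k/\bar k$.

An informed node transmits along each edge at rate $\beta(t)$. A susceptible node of degree $k$ is recruited directly at rate $\gamma(t)u_k(t)$, where the control $u_k\ge0$ is integrable. The functions $\beta$ and $\gamma$ are continuous and positive on the campaign horizon $[0,T]$.

A *seeding* is a vector $(i_{0k})\in[0,1]^{\mathbb K}$ with $\sum_kp_ki_{0k}=B$, where $B\in(0,1)$ is the seed budget. We write $\sigma_k=1-i_{0k}$ and $U_k(t)=\int_0^t\gamma u_k$.

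### A. Controlled SI Epidemic on a Network

The susceptible fraction $s_k(t)$ of class $k$ is given by

$$
\begin{aligned}
&s_k=\sigma_kz_k,\qquad z_k=e^{-k\phi-U_k},\\
&\dot\phi=\beta\Theta,\quad \phi(0)=0,\qquad \Theta=\sum_kq_k\left(1-e^{d\phi}s_k\right).
\end{aligned}\tag{1}
$$

This covers two models.

- The **exact model** has $d=2$ and $q_k=r_k$. Here $\Theta(t)$ is the probability that a given neighbor of a susceptible node is informed.
- The **mean field model** has $d=0$ and weights $q_k\ge0$. With $q_k=(k+1)p_{k+1}/\bar k$, system (1) is the integrated form of the state equations of [1].

**Assumption 1.** In the mean field model, the classes with $q_k=0$ have total mass less than $\min\{B,1-B\}$.

Put $a_k=q_k/p_k$ and $\Phi=\phi(T)$. Differentiating (1) gives

$$
\dot\Theta=\beta R\Theta+\gamma e^{d\phi}\sum_kq_ku_ks_k,\qquad R=e^{d\phi}\sum_k(k-d)q_ks_k. \tag{2}
$$

Since $\Theta(0)>0$, we have $0<\Theta\le\sum_kq_k$ throughout. Thus the solution exists on $[0,T]$ and $\phi$ is strictly increasing. If $K_{min}\ge d$, then $\Theta$ is non-decreasing.

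The name of the exact model is justified by the following version of a standard result [13]–[17].

**Lemma II.1.** *Consider configuration networks on $N$ nodes with degrees in $\mathbb K$, and seeds chosen independently of the pairing of half edges. Suppose that the class fractions tend to $p_k$ and the seeded fractions of the classes tend to $i_{0k}$. Then the expected susceptible fraction of class $k$ at time $t$ tends to $s_k(t)$ of the exact model.*

*Proof:* In Appendix A.

### B. The Optimization Problems

As in [1], the net reward to be maximized is

$$
J=1-\sum_kp_ks_k(T)-b\sum_kp_k\int_0^Tg(u_k(t))\,dt,\qquad b>0. \tag{3}
$$

**Assumption 2.** The function $g$ is continuously differentiable and strictly convex on $[0,\infty)$, with $g(0)=g'(0)=0$ and $g'(u)\to\infty$ as $u\to\infty$.

We consider three problems. The seeding is optimized in each of them.

- In the **seeding problem**, all controls are zero.
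- In the **broadcast problem**, one control $u$, common to all classes, is also optimized.
- In the **targeted problem**, each class has its own control. This is the joint problem of [1], with the same per capita cost function in every class.

**Definition 1.** Divide $[0,1]$ into consecutive intervals $I_k$ of lengths $p_k$, in increasing order of $k$. A seeding *occupies* a set $A\subseteq[0,1]$ if $p_ki_{0k}=|A\cap I_k|$ for all $k$. It is *two-tailed with split $x\in[0,B]$* if it occupies
$$[0,x]\cup[1-B+x,1].$$
The cases $x=0$ and $x=B$ are the *hub seeding* and the *periphery seeding*.

Call class $k$ *used* if $i_{0k}>0$ and *open* if $i_{0k}<1$. A seeding is two-tailed exactly when its unseeded nodes can be arranged in one interval. Equivalently, no used class lies strictly between two open classes.

## III. Existence of a Solution and Optimality Conditions

For any seeding and controls, define the positive functions

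$$
M(t)=\Big(\sum_kkp_ks_k(T)\Big)\exp\int_t^T\beta R,\qquad \mu=\beta Me^{d\phi}, \tag{4}
$$

and put

$$
v_k=z_k(T)+a_k\int_0^T\mu z_k,\qquad m_k(t)=s_k(T)+a_k\int_t^T\mu s_k. \tag{5}
$$

The next lemma is the usual existence and adjoint argument, written in these variables.

**Lemma III.1.** *In both models, $\partial J/\partial i_{0k}=p_kv_k$, and each of the three problems has a solution. At every solution there is a number $c$ such that*

$$
v_k\ge c\ \text{ for used classes},\qquad v_k\le c\ \text{ for open classes}. \tag{6}
$$

*Optimal targeted controls satisfy $bg'(u_k)=\gamma m_k$, and an optimal broadcast control satisfies $bg'(u)=\gamma\sum_kp_km_k$. These two identities also hold when the seeding is prescribed.*

*Proof:* In Appendix A.

The identities hold almost everywhere, and we use the continuous versions of the controls that they define. We call $v_k$ the *marginal value* of a seed of degree $k$.

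## IV. Analysis and Solution

### A. The Marginal Value of a Seed

We say that a function $f$ on $(0,\infty)$ has *$n$ alternating pieces* if there are $0=x_0\le x_1\le\dots\le x_n=\infty$ with $(-1)^{j-1}f\ge0$ on $(x_{j-1},x_j)$. Pieces may be empty. Write $\hat f(k)=\int_0^\infty e^{-kx}f(x)\,dx$. We need the following form of Laguerre's rule [18].

**Lemma IV.1.** *Let $f$ have $n$ alternating pieces and not vanish almost everywhere. Let $k_1>\dots>k_n$, with $\hat f(k_n)$ absolutely convergent. Then $(-1)^{j-1}\hat f(k_j)>0$ for some $j$.*

*Proof:* In Appendix A.

In the exact model, put $w=Me^{2\phi}/(\bar k\Theta)$. For a continuous non-decreasing function $U$ on $[0,T]$, define $W$ on $[0,\infty)$ by
$$W(\phi(t))=w(t)e^{-U(t)}\quad(0\le t\le T),\qquad W(x)=e^{-U(T)}\quad(x>\Phi).$$
The substitution $x=\phi(t)$ in (5) gives

$$
v_k=L_k[U_k],\qquad\text{where}\quad L_k[U]=\int_0^\infty ke^{-kx}W(x)\,dx. \tag{7}
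$$

Under a common control, therefore, all marginal values are averages of a single function $W$. High degrees sample its beginning, and low degrees sample further out.

**Proposition IV.1.** *In the exact model, the following hold at every seeding.*

*(i) If $K_{min}\ge3$ and $\Theta(T)\le1/2$, then $L_k[U]$ is strictly increasing in $k$, for all controls and every $U$ as above.*

*(ii) If $K_{min}\ge3$ and all classes have the same control $u$, with $\gamma u/\beta$ non-increasing, then*
$$
v_k<\max\{v_j,v_l\}\qquad(j<k<l). \tag{8}
$$

*(iii) If all controls are zero, then for any $K_{min}\geq 1$,*
$$
\min\{v_j,v_l\}<\max\{v_k,v_n\}\qquad(j<k<l<n). \tag{9}
$$

*Proof:* Define
$$\Lambda(t)=\sum_k(k-1)r_k\sigma_ke^{-(k-2)\phi-U_k}.$$
The term $k=1$ vanishes, so $\Lambda$ is non-increasing. It is strictly decreasing if some class $k\ge3$ is open. Since $\Theta-R=1-\Lambda$, equations (2) and (4) give

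$$
\frac{\dot w}{w}=2\beta(1-\Lambda)-\frac{\gamma e^{2\phi}}{\Theta}\sum_kr_ku_ks_k,\qquad w(T)=\frac{1-\Theta(T)}{\Theta(T)}. \tag{10}
$$

Thus $W$ jumps down at $\Phi$ if $\Theta(T)<1/2$ and jumps up if $\Theta(T)>1/2$. Note also that $L_k[U]-c=k\hat f(k)$ for $f=W-c$.

(i) As $k-1\ge2$ for every class, we have
$$
\Lambda\ge2(1-\Theta). \tag{11}
$$
Hence $\Lambda(t)>\Lambda(T)\ge1$ for $t<T$. By (10), $W$ is strictly decreasing on $(0,\Phi)$ and non-increasing on $(0,\infty)$. For $k<l$, the function $W-L_k[U]$ has two alternating pieces. Lemma IV.1 at the points $l>k$ gives $L_l[U]>L_k[U]$.

(ii) By (i), we may assume that $\Theta(T)>1/2$. Take $U=\int_0^t\gamma u$. Then (10) gives
$$
\frac{d}{dt}\log\left(we^{-U}\right)=\beta\left[2(1-\Lambda)-\frac{\gamma u}{\beta\Theta}\right].
$$
The bracket is strictly increasing. So $W$ first decreases strictly and then increases strictly on $(0,\Phi)$, where either phase may be absent. It then jumps up and stays constant. Consequently $W-v_k$ has three alternating pieces. Lemma IV.1 at $l>k>j$ gives $v_l>v_k$ or $v_j>v_k$.

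(iii) Now $\dot w/w=2\beta(1-\Lambda)$. If a class $k\ge3$ is open, $W$ again first decreases and then increases on $(0,\Phi)$. Otherwise $\Lambda=r_2\sigma_2<1$, with $r_2=0$ if $2\notin\mathbb K$, and $W$ is strictly increasing there. After $\Phi$ it is constant. Hence $W-c$ has four alternating pieces for every $c$, and does not vanish almost everywhere. Take $c=\max\{v_k,v_n\}$. Lemma IV.1 at $n>l>k>j$ gives $v_l<c$ or $v_j<c$. ∎

**Remark:** Inequality (11) is where the number three enters. It prevents $W$ from rising before the deadline and then jumping down at the deadline.

### B. Structural Results for Seeds

**Theorem IV.1.** *In the exact model with $K_{min}\ge3$, every optimal seeding is two-tailed in each of the following cases:*

*(a) the seeding problem;*

*(b) the broadcast problem, for any $b>0$, when $\gamma$ and $\gamma/\beta$ are non-increasing;*

*(c) the targeted problem, when $b$ exceeds a threshold that depends on the other data.*

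*Moreover, a solution of the seeding or broadcast problem with $\Theta(T)\le1/2$ uses the hub seeding.*

*Proof:* Suppose that $j<k<l$, with $k$ used and $j,l$ open. Then (6) gives $v_k\ge\max\{v_j,v_l\}$. It therefore suffices to establish (8).

In case (a), this is Proposition IV.1(ii) with $u=0$.

In case (b), each $m_k$ is non-negative and non-increasing by (5). By Lemma III.1, $u$ is non-increasing, and hence so is $\gamma u/\beta$. Proposition IV.1(ii) applies again.

In case (c), the cost term in (3) is at most one at an optimum. By Jensen's inequality, $\max_kU_k(T)\to0$ as $b\to\infty$, uniformly over optimal solutions. The values $v_k$ are continuous in the seeding and in the functions $U_k$ under the uniform norm. The finitely many strict inequalities (8) hold on the compact set of all seedings when the controls vanish. They therefore hold at every optimum for large $b$.

Finally, under a common control with $\Theta(T)\le1/2$, Proposition IV.1(i) shows that $v_k$ is strictly increasing. By (6), no used class lies below an open class. ∎

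**Remark:** The theorem replaces a search over $|\mathbb K|-1$ seed variables by a search over the split $x$. No concavity of $J$ is used. The condition in (b) includes constant rates.

**Corollary IV.1.** *Consider the networks of Lemma II.1 with $K_{min}\ge3$ and no control. Choose $\lfloor BN\rfloor$ seeds from the degree sequence alone, so that the expected number informed at time $T$ is within $o(N)$ of the best such choice. After changing $o(N)$ seeds, the set consists of nodes of lowest degree and nodes of highest degree.*

*Proof:* Every seeding is a limit of such finite choices of $\lfloor BN\rfloor$ nodes. By Lemma II.1, every subsequential limit of the near-optimal seeded fractions thus solves the seeding problem. It is two-tailed by Theorem IV.1. ∎

**Theorem IV.2.** *In the exact model with any $K_{min}\ge1$, every solution of the seeding problem occupies a set $[x_1,x_2]\cup[x_3,1]$ with $0\le x_1\le x_2\le x_3\le1$.*

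*Proof:* Let $n$ be the largest open class. The seeds in classes of degree at least $n$ can be arranged in an interval ending at $1$. Among the classes below $n$, an open class cannot lie strictly between two used classes, by (6) and (9). The remaining seeds can therefore be arranged in one interval. ∎

The following examples show that neither description can be simplified.

**Proposition IV.2.** *There are instances of the seeding problem in the exact model in which every solution has the form stated.*

*(i) $\mathbb K=\{3,4,5\}$, with $i_{03}=1$, $0<i_{04}<1$ and $i_{05}=1$. Thus both tails can be needed.*

*(ii) $\mathbb K=\{2,3,4\}$, with $0<i_{02}<1$, $i_{03}=1$ and $i_{04}=0$. Thus Theorem IV.1 fails for $K_{min}=2$.*

*(iii) $\mathbb K=\{1,3,l,n\}$ for some $3<l<n$, with $i_{01}=0$, $0<i_{03}<1$, $i_{0l}=0$ and $i_{0n}=1$. Thus all inequalities in Theorem IV.2 can be forced to be strict.*

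*Proof:* In Appendix B.

Some restriction on class-specific controls is also necessary in Theorem IV.1(c). The cost in (3) is paid on a whole class, including its seeds, and this rewards seeding classes completely.

**Proposition IV.3.** *Let $A$ be any non-empty proper subset of $\mathbb K$. Take $p_k\propto2^{-k}$, $B=\sum_{k\in A}p_k$, $g(u)=u^2$, $\gamma=T=1$, and any $b>0$. For all sufficiently small constant $\beta>0$, every solution of the targeted problem in the exact model seeds exactly the classes in $A$.*

*Proof:* In Appendix B.

### C. Structural Results for Controls

The next result holds for every cost level $b$ and all profiles $\beta$ and $\gamma$.

**Theorem IV.3.** *Consider optimal targeted controls in either model, with the seeding prescribed or optimized. Let $k<l$, $i_{0k}=i_{0l}<1$ and $0<a_k\le a_l$. The last condition is automatic in the exact model.*

*(i) There is $\tau\in[0,T)$ such that $u_l>u_k$ on $[0,\tau)$ and $u_l<u_k$ on $(\tau,T]$.*

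*(ii) If $a_k=a_l$, then $u_l<u_k$ on all of $[0,T]$.*

*(iii) In the exact model with $K_{min}\ge3$ and $\Theta(T)\le1/2$, we have $\tau>0$.*

*Proof:* In Appendix C.

**Remark:** Under uniform seeding and the conditions of (iii), the campaign completely reverses its priorities. Effort increases with degree at the start and decreases with degree at the end. Every pair of classes changes order exactly once.

## V. Effect of the Deadline

**Theorem V.1.** *Consider the seeding problem in the exact model, with $K_{min}\ge3$ and constant $\beta$.*

*(i) Take two distinct two-tailed seedings with splits $x<\tilde x$. If the second has informed at least as large a fraction as the first at some positive time, then it has informed a strictly larger fraction at every later time. Consequently, if splits $x_1,x_2$ are optimal for deadlines $T_1<T_2$, then either $x_1<x_2$ or they give the same seeding.*

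*(ii) The hub seeding is the unique solution if*
$$
\frac{BK_{max}}{\bar k}\exp\Big(\beta T\sum_k(k-2)r_k\Big)\le\frac12. \tag{12}
$$

*(iii) For all sufficiently large $T$, every solution fully seeds each class $k$ with $\sum_{j\le k}p_j\le B$.*

*Proof:* In Appendix D.

**Remark:** Without control, the outcome depends on $\beta$ and $T$ only through $\int_0^T\beta$. Part (i) therefore also describes the effect of a higher spreading rate, and it extends to time-varying rates.

## VI. Results for the Mean Field Model and Synthetic Networks

**Theorem VI.1.** *In the mean field model, consider the seeding problem, the broadcast problem, or the targeted problem with sufficiently large $b$.*

*(i) Suppose that there is a positive, non-decreasing, log-concave function $\rho$ on $(0,\infty)$ such that $1/a_k=\hat\rho(k)$ for all classes with $q_k>0$. Then, in every optimal seeding, no used class among these lies strictly between two open ones.*

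*(ii) If $a_k$ is non-increasing in $k$, the only optimal seeding is the periphery seeding.*

*Proof:* In Appendix E.

Part (i) covers the common choices $q_k=r_k$ and $q_k=(k-1)p_k/\bar k$, with $\rho=\bar k$ and $\rho=\bar ke^x$. We now turn to the networks of [1]. They have consecutive degrees and $q_k=(k+1)p_{k+1}/\bar k$, so that $q_{K_{max}}=0$.

*Scale-free networks:* If $p_k\propto k^{-\alpha}$, then $1/a_k=\bar k(k+1)^{\alpha-1}/k^\alpha$ for $k<K_{max}$. For the exponents $\alpha=2$ and $\alpha=3$ used in [1], we may take $\rho=\bar k(1+x)$ and $\rho=\bar k(1+2x+x^2/2)$. Both have only negative real roots and so are log-concave. In the problems of Theorem VI.1, optimal seeds are thus two-tailed apart from the class $K_{max}$.

*Erdős–Rényi networks:* For the truncated Poisson distribution of [1], with parameter $33.45$ and degrees $13,\dots,54$, the weight $a_k$ is constant for $k\le53$. Under uniform seeding, Theorem IV.3(ii) gives
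$$u_{13}(t)>u_{14}(t)>\dots>u_{53}(t)\qquad(0\le t\le T)$$
for every $b$, $\beta$ and $\gamma$. The per capita resource $b\int_0^Tu_k^2$ is therefore strictly decreasing over these degrees. The maximum at medium degrees reported in [1] cannot occur at an optimum of the equations as stated. We do not know which feature of the computation produced it.

On this network the two models also give opposite advice about seeds. Take the default values of [1], namely $\beta=0.07$, $T=1$ and $B=0.01$. By Theorem VI.1(ii), the mean field seeding problem is solved by the periphery seeding. In the exact model, $\bar k>33$ and $\sum_kkr_k<35$, so the left side of (12) is below $(0.54/33)e^{2.31}<0.17$. The unique solution is therefore the hub seeding.

## VII. Conclusion

On large configuration networks with bounded degrees and minimum degree at least three, optimal degree-based seeding of an SI epidemic uses the two ends of the degree distribution. A longer deadline shifts seeds only toward the lower end. Nodes of degree one or two can detach the lower group from its end, and this is the only change of shape that they can cause.

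For class-specific advertising, the single-crossing law holds at every cost, but the two-tailed form of the seeds is proved only for sufficiently high cost. The cost threshold is not explicit, and we do not claim that it covers the value $b=25$ used in [1]. Proposition IV.3 shows that the restriction cannot simply be removed.

## Appendix A: Proofs of the Lemmas

***Proof of Lemma II.1:*** Put independent Poisson clocks of rate $\beta(t)$ on the directed edges, and of rate $\gamma(t)u_k(t)$ on the nodes of degree $k$. Consider the paths of length $L$ that end at a given node. The probability that the clocks of some such path ring in order before $T$ is at most $(K_{max}\int_0^T\beta)^L/L!$. Up to this error, the state of the node is determined within its ball of radius $L$.

For fixed $L$, explore this ball around a uniformly chosen node of degree $k$ by pairing half edges. Only boundedly many are paired. The law of the ball therefore converges to that of a tree whose root has $k$ children and whose other nodes independently have degree $l$ with probability $r_l$. Nodes of degree $l$ are seeds independently with probability $i_{0l}$. Letting $L\to\infty$, it suffices to compute on the infinite tree.

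Suppress transmission from parents to children, which does not affect the time at which the root is informed. Let $\theta(t)$ be the probability that a child has not transmitted to its parent by time $t$. By independence, the root is susceptible with probability $\sigma_ke^{-U_k}\theta^k$. A child is susceptible with probability $G=\sum_lr_l\sigma_le^{-U_l}\theta^{l-1}$. It is informed but has not yet transmitted with probability $\theta-G$, so $\dot\theta=-\beta(\theta-G)$. Setting $\phi=-\log\theta$ gives (1) with $d=2$ and $q_k=r_k$. ∎

***Proof of Lemma III.1:*** Along a maximizing sequence the costs are bounded. Since $g$ is superlinear, a subsequence has convergent seedings and controls that converge weakly in $L^1$. The functions $U_k$, and hence the solutions of (1), converge uniformly. The convex cost is weakly lower semicontinuous, so the limit is optimal.

For a variation of the seeding and the controls, put $\eta_k=z_k\,\delta\sigma_k-s_k\,\delta U_k$. Then
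$$\delta s_k=\eta_k-ks_k\,\delta\phi,\qquad \delta\Theta=R\,\delta\phi-e^{d\phi}\sum_kq_k\eta_k.$$
Since $\dot M=-\beta RM$, we obtain $\frac{d}{dt}(M\,\delta\phi)=-\mu\sum_kq_k\eta_k$. Therefore
$$
\delta\sum_kp_ks_k(T)=\sum_kp_k\Big[\eta_k(T)+a_k\int_0^T\mu\eta_k\Big]
=\sum_kp_k\Big[v_k\,\delta\sigma_k-\int_0^T\gamma m_k\,\delta u_k\Big].
$$
This gives $\partial J/\partial i_{0k}=p_kv_k$. Seed mass can be moved from any used class $k$ to any open class $j$, so $v_k\ge v_j$ at an optimum. Taking $c$ to be the largest value among open classes gives (6).

Bounded variations supported on $\{1/n\le u_k\le n\}$ give $bg'(u_k)=\gamma m_k$ almost everywhere on $\{u_k>0\}$. On $\{u_k=0\}$, positive variations give $\gamma m_k\le bg'(0)=0$, and equality follows from $m_k\ge0$. Varying a common control gives the broadcast identity in the same way. ∎

***Proof of Lemma IV.1:*** We use induction on $n$. The case $n=1$ is immediate. If $x_{n-1}=\infty$, apply the case $n-1$ to $k_1,\dots,k_{n-1}$.

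Otherwise, put $\xi=x_{n-1}$ and $f_1(x)=(\xi-x)f(x)$. This function has $n-1$ alternating pieces and does not vanish almost everywhere. The function $F(k)=e^{k\xi}\hat f(k)$ is continuous for $k\ge k_n$, and $F'(k)=e^{k\xi}\hat f_1(k)$ for $k>k_n$.

Suppose that $(-1)^{j-1}F(k_j)\le0$ for all $j$. Then $(-1)^{j-1}(F(k_j)-F(k_{j+1}))\le0$ for $j<n$. The mean value theorem gives points $k_j'\in(k_{j+1},k_j)$ with $(-1)^{j-1}\hat f_1(k_j')\le0$. This contradicts the case $n-1$. ∎

## Appendix B: Proofs of Propositions IV.2 and IV.3: Sharpness

***Proof of Proposition IV.2:*** Take $\beta=1$. Write $\theta=e^{-\phi}$ and $\vartheta=e^{-\Phi}$, and put
$$G(\theta)=\sum_kr_k\sigma_k\theta^{k-1},\qquad H(\theta)=\theta-G(\theta).$$
Then $H=\theta\Theta$, $\dot\theta=-H(\theta)$ and $\Lambda=G'(\theta)$. Without control, $M\Theta$ is constant by (2) and (4). Hence (7) becomes

$$
v_k=\vartheta^k+G(\vartheta)H(\vartheta)\int_\vartheta^1\frac{k\theta^{k-1}}{H(\theta)^2}\,d\theta. \tag{13}
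$$

This formula also makes sense for degrees absent from the network.

Each example starts from a base distribution with a unique optimal seeding, in which some class $h$ is partly seeded. We add finitely many classes of mass $\varepsilon$ each, and rescale the base masses. The base optimum extends to a feasible seeding by giving the new classes the seeded fraction $B$.

By continuity of $J$ and uniqueness, all optimal seedings converge on the base classes to the base optimum as $\varepsilon\to0$. Their marginal values converge to (13), evaluated at that optimum. For small $\varepsilon$, class $h$ is partly seeded, so $c=v_h$ in (6). Thus a class whose base value exceeds $v_h$ is fully seeded, and a class whose base value is below $v_h$ is not used. It remains to compute the base values.

*(i)* Let the base be $4$-regular and put $\sigma=1-B$, so that $G=\sigma\theta^3$. As $T\to\infty$, we have $\vartheta\to0$, $v_3\ge\vartheta^3$ and $v_4=O(\vartheta^4)$. Also,
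$$
\frac{v_5-v_4}{\vartheta^4}\to\sigma\int_0^1\frac{\theta(5\theta-4)}{(1-\sigma\theta^2)^2}\,d\theta-1.
$$
The right side tends to $+\infty$ as $\sigma\uparrow1$. Choosing first $B$ small and then $T$ large gives $v_3>v_4$ and $v_5>v_4$.

*(ii)* Let the base be $2$-regular, with $B=1/6$ and $T=6\log2$. Then $G=5\theta/6$, $H=\theta/6$ and $\vartheta=1/2$. Formula (13) gives
$$v_4=\frac{31}{16}\ <\ v_2=\frac{1+10\log2}{4}\ <\ v_3=2.$$

*(iii)* Let the base have $p_1=36/49$ and $p_3=13/49$, so that $r_1=0.48$ and $r_3=0.52$. Take $B=0.002$. Every seeding has $\sigma_1,\sigma_3>0.99$, and hence $G(0.8)>0.8$ and $G'(1)>1$. Since $H>0$ along the trajectory, both $\vartheta$ and $G(\vartheta)$ exceed $0.8$ for every $T$.

On $[\vartheta,1]$ we have $H(\theta)\le\theta-G(\vartheta)$. Therefore
$$
G(\vartheta)H(\vartheta)\int_\vartheta^1\frac{d\theta}{H(\theta)^2}\ge\frac{G(\vartheta)(1-\vartheta)}{1-G(\vartheta)}\ge4(1-\vartheta).
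$$
As $3\theta^2-1\ge0.92$ on this interval, (13) gives $v_3-v_1\ge(3.68-2)(1-\vartheta)>0$. So, for every $T$, the unique base optimum puts all seeds in class $3$, which is partly seeded. Fix this seeding.

By (7), $v_k\to v_\infty:=W(0)=G(\vartheta)H(\vartheta)/H(1)^2$ as $k\to\infty$, and $k(v_k-v_\infty)\to W'(0+)$. This derivative is negative by (10), because $\Lambda(0)=G'(1)>1$.

As $T\to0$, we have $v_3\to1$ and $v_\infty\to G(1)/H(1)>4$. As $T\to\infty$, $\vartheta$ tends to a zero of $H$, so $v_\infty\to0$, while $v_3\ge0.8^3$. Let $T^*$ be the first deadline at which $v_\infty=v_3$.

At $T^*$, some large $l$ has $v_l<v_\infty=v_3$. For $T$ slightly below $T^*$, we then have $v_l<v_3<v_\infty$. Finally, choose $n>l$ with $v_n>v_3$. ∎

***Proof of Proposition IV.3:*** For $\beta=0$, constant controls are optimal. The best reward for a given seeding is then $1-\sum_kp_k\psi(\sigma_k)$, where
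$$\psi(\sigma)=\min_{y\ge0}\left(\sigma e^{-y}+by^2\right).$$
The minimizer $y(\sigma)$ solves $2by=\sigma e^{-y}$ and is strictly increasing. Thus $\psi'=e^{-y(\sigma)}$ is strictly decreasing, and $\psi(0)=0$. It follows that $\sum_kp_k\psi(\sigma_k)\ge(1-B)\psi(1)$, with equality exactly when every $\sigma_k\in\{0,1\}$. Distinct sets of classes have distinct masses, so the only optimal seeding is the indicator of $A$.

For $\beta>0$ we have $\phi\le\beta$, so $J$ changes by at most $K_{max}\beta$, uniformly over seedings and controls. Optimal seedings therefore converge to the indicator of $A$ as $\beta\to0$.

Also $\mu=O(\beta)$ uniformly, so Lemma III.1 gives $2bU_k(1)=\sigma_ke^{-U_k(1)}+O(\beta)$. Hence $v_k\to1$ for $k\in A$, and $v_k\to e^{-y(1)}<1$ for $k\notin A$. Any seeding other than the indicator of $A$ has an open class in $A$ and a used class outside $A$. For small $\beta$ this contradicts (6). ∎

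## Appendix C: Proof of Theorem IV.3: Crossing of Controls

Put $D=m_l-m_k$, $Y=\log(s_k/s_l)$ and $\zeta=\log(a_l/a_k)\ge0$. By Lemma III.1, $u_l-u_k$ has the sign of $D$. From (1) and (5),
$$
\dot Y=(l-k)\beta\Theta+\gamma(u_l-u_k),\qquad \dot D=\mu a_ks_l\left(e^Y-e^\zeta\right),
$$
with $Y(0)=0$ and $D(T)=s_l(T)(1-e^{Y(T)})$. In particular, $\dot Y>0$ whenever $D\ge0$.

Suppose that $D(t_0)\ge0$ and $Y(t_0)\ge\zeta$ for some $t_0<T$. Just after $t_0$, we have $Y>\zeta$ and $D>0$. Both functions increase while this holds, so it holds up to $T$. This contradicts the formula for $D(T)$. Hence, for $t<T$,

$$
D(t)\ge0\ \Longrightarrow\ Y(t)<\zeta\ \Longrightarrow\ \dot D(t)<0. \tag{14}
$$

It follows that if $D(t_1)\ge0$ for some $t_1<T$, then $D>0$ on $[0,t_1)$.

Suppose next that $D(T)\ge0$. Then $Y(T)\le0\le\zeta$ and $\dot Y(T)>0$. Just before $T$ we therefore have $Y<\zeta$, $\dot D<0$ and $D>0$. So $D>0$ on $[0,T)$, which gives $Y(T)>0$, a contradiction. Thus $D(T)<0$, and (i) follows.

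If $a_k=a_l$, then $Y(0)=\zeta$, and (14) forces $D(0)<0$. Hence $D<0$ throughout, which proves (ii).

For (iii), suppose that $\tau=0$. Then $U_l\le U_k$. By (7) and Proposition IV.1(i),
$$v_l=L_l[U_l]\ge L_l[U_k]>L_k[U_k]=v_k.$$
Hence $D(0)=\sigma_k(v_l-v_k)>0$, which contradicts $\tau=0$. ∎

## Appendix D: Proof of Theorem V.1: Dependence on the Deadline

***Part (i):*** We compare the two epidemics at equal susceptible fractions. A tilde marks quantities of the seeding with split $\tilde x$.

The unseeded masses are $n_k=p_k\sigma_k=|I_k\cap Q|$, where $Q=[x,x+1-B]$. If $\xi<\xi'$ with $\xi\in\tilde Q$ and $\xi'\in Q$, then both points lie in both intervals. Integrating over $\xi\in I_k$ and $\xi'\in I_l$ gives

$$
\tilde n_ln_k\ge\tilde n_kn_l\qquad(k<l). \tag{15}
$$

At least one of these inequalities is strict, since $n$ and $\tilde n$ are distinct and have the same sum.

The susceptible fraction $y=\sum_kn_ke^{-k\phi}$ decreases strictly from $1-B$ to $0$ as $t\to\infty$, because $\dot\phi\ge\beta\Theta(0)$. We regard all quantities as functions of $y$. As $\tilde Q$ is a shift of $Q$ toward higher degrees, $\sum_k\tilde n_ke^{-k\phi}\le\sum_kn_ke^{-k\phi}$ for all $\phi\ge0$. Hence
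$$
\tilde\phi(y)\le\phi(y). \tag{16}
$$

Put $\pi_k=n_ke^{-k\phi}$, $E=\sum_kk\pi_k/\bar k$ and $\kappa=\sum_kk^2\pi_k/\sum_kk\pi_k$. By (15) and (16), at equal $y$ and for $k<l$,
$$
\Delta_{kl}:=\tilde\pi_l\pi_k-\tilde\pi_k\pi_l\ge e^{-k\tilde\phi-l\phi}(\tilde n_ln_k-\tilde n_kn_l)\ge0,
$$
and some $\Delta_{kl}$ is positive. The identities
$$
\bar ky(\tilde E-E)=\sum_{k<l}(l-k)\Delta_{kl},\qquad
\bar k^2E\tilde E(\tilde\kappa-\kappa)=\sum_{k<l}kl(l-k)\Delta_{kl}
$$
give $\tilde E>E$ and $\tilde\kappa>\kappa\ge3$.

The speed of the epidemic is $-\dot y=\beta\bar kV$, where $V=E\Theta$ and $\Theta=1-Ee^{2\phi}$. Using $dy/d\phi=-\bar kE$ and $dE/d\phi=-\kappa E$, we find

$$
-\bar k\,\frac{dV}{dy}=(\kappa-1)(1-2\Theta)-1. \tag{17}
$$

Suppose that $\tilde V=V$ at some $y$. Then $\tilde E>E$ gives $\tilde\Theta<\Theta$. Moreover, by (16),
$$
\Theta(1-\Theta)=Ve^{2\phi}\ge\tilde Ve^{2\tilde\phi}=\tilde\Theta(1-\tilde\Theta).
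$$
So $\Theta+\tilde\Theta\le1$, and hence $\tilde\Theta<1/2$. Therefore
$$(\tilde\kappa-1)(1-2\tilde\Theta)>(\kappa-1)(1-2\tilde\Theta)>(\kappa-1)(1-2\Theta).$$
By (17), $\tilde V-V$ has a positive derivative with respect to $-y$ at each of its zeros. It thus has at most one zero, and as $y$ decreases it can only pass from negative to positive.

The times at which the two epidemics reach level $y$ differ by
$$
\tilde t(y)-t(y)=\frac1{\beta\bar k}\int_y^{1-B}\Big(\frac1{\tilde V}-\frac1V\Big).
$$
As $y$ decreases from $1-B$, this difference starts at zero, increases strictly, and then decreases strictly. Either phase may be absent. If it is non-positive at some $y_1<1-B$, it is therefore negative for all $y<y_1$. Taking $y_1$ to be the susceptible fraction of the first epidemic at the given time proves the first assertion.

Now suppose that $x_2<x_1$ give distinct seedings. The split $x_1$ is at least as good as $x_2$ at $T_1$, and so is strictly better at $T_2$. This contradicts the optimality of $x_2$.

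***Part (ii):*** Every seeding has $\Theta(0)\le BK_{max}/\bar k$ and $R\le\sum_k(k-2)r_k$. By (2) and (12), $\Theta(T)\le1/2$. The last assertion of Theorem IV.1 applies.

***Part (iii):*** Let $k_*$ be the least degree with $\sum_{j\le k_*}p_j>B$, and put $\epsilon=3B/\bar k$. Every seeding has $\Theta\ge\epsilon$ and $1-\Theta\le e^{-\phi}\le e^{-\epsilon\beta t}$. Hence $\beta T-1/\epsilon\le\Phi\le\beta T$.

The periphery seeding leaves a susceptible fraction $O(e^{-k_*\beta T})$. So does any optimal seeding, and thus $M(T)=O(e^{-k_*\beta T})$ at an optimum. Since $M\Theta$ is constant, $w\le M(T)e^{2\phi}/(\bar k\epsilon^2)$. For $l\ge k_*$, (7) gives
$$v_l\le e^{-l\Phi}+\frac{l}{l-2}\,\frac{M(T)}{\bar k\epsilon^2}=O(e^{-k_*\beta T}).$$
For $k<k_*$, on the other hand, $v_k\ge e^{-k\beta T}$. If some class $k<k_*$ were open, the budget would force some class $l\ge k_*$ to be used. For large $T$ this contradicts (6). ∎

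## Appendix E: Proof of Theorem VI.1: The Mean Field Model

First let all classes have the same control, possibly zero, and write $U$ for the common function $U_k$.

*(i)* Define
$$
W(\phi(t))=\frac{M(t)e^{-U(t)}}{\Theta(t)\,\rho(\phi(t))}\quad(0<t\le T),\qquad
W(x)=e^{-U(T)}\frac{\rho(x-\Phi)}{\rho(x)}\quad(x>\Phi).
$$
By (5), the function $f=\rho\,(W-c)$ satisfies $\hat f(k)=(v_k-c)/a_k$ whenever $q_k>0$.

Assumption 1 gives $R>0$, so $M$ is strictly decreasing. As $\Theta$, $U$ and $\rho$ are non-decreasing, $W$ is strictly decreasing on $(0,\Phi)$. By log-concavity of $\rho$, it is non-decreasing on $(\Phi,\infty)$. Whatever its jump at $\Phi$, the function $f$ therefore has three alternating pieces and does not vanish almost everywhere. Lemma IV.1 with $c=v_k$ gives (8) for the classes with positive weights.

*(ii)* For $k<l$, we have $z_k(t)>z_l(t)$ for all $t>0$, and $a_k\ge a_l$. Hence $v_k>v_l$ by (5).

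In both parts the inequalities are strict and hold at every seeding. The compactness argument for Theorem IV.1(c) extends them to optimal targeted controls for large $b$. Condition (6) then gives the stated forms of the seeding. ∎
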